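# Research Joint Ventures: Rules That Protect Innovation under Financial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which rules for research joint ventures (RJVs) protect innovation when the authority observes neither profits nor budgets. Any number of heterogeneous firms with convex financing costs choose among projects, exactly one of which succeeds. The gain from innovating falls with the number of successful rivals, and joint innovation benefits every firm. A single RJV whose members bargain efficiently and remain free to do their own research retains at least half of the innovation probability of a competitive equilibrium. This bound is tight. If the firms' gains are proportional, such an RJV never pushes innovation below the competitive range, however their finances differ. For general gains, exactly one tariff based on the number of participants in a project gives this assurance: each pays the stand-alone cost, and savings are returned as lump sums. Every discount, including equal cost sharing, can raise joint profits and reduce innovation.

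**JEL Codes:** L13, L24, L44, O31

**Keywords:** Innovation, Research Joint Ventures, Financial Constraints, Exclusivity, Cost Sharing

## 1 Introduction

Rivals often join forces when research is expensive and the right approach is unknown. American chip makers did so in *SEMATECH*, and *Chrysler*, *Ford* and *General Motors* did so in the *U.S. Advanced Battery Consortium*. Competition law gives such ventures considerable freedom. The European block exemption, for instance, treats a ban on independent research as a hardcore restriction only if it covers unconnected fields or outlasts the joint work (Regulation 2023/1066, Article 8).

Brunner, Letina and Schmutzler (2024), henceforth BLS, provide both a reason for this leniency and a reason for concern. An RJV stops its members from paying twice for the same project, and financially constrained firms may spend the savings on new approaches. But it also removes the prospect of getting ahead of a rival, so that some profitable RJVs reduce innovation. Telling the two cases apart requires knowledge of budgets, borrowing costs and the profits from a technology that does not yet exist.

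We ask what an authority can guarantee without this knowledge, by prescribing only the form of cooperation. We keep the assumption of BLS that exactly one project is correct. We allow any number of firms, each with its own convex financing cost and its own profits, which depend on the number of successful rivals. The gain from innovating falls with this number, and every firm benefits when all innovate. The RJV may include any subset of the firms.

We first consider a ban on exclusivity. The members choose the joint projects, who pays and who receives the results, but each remains free to do research on its own. Without financial constraints, this would settle the matter, because a firm would pick up any attractive project that the RJV dropped. With them, the RJV can absorb the funds that the firm would need. Our basic result limits this effect: each unit of cash that an agreement collects crowds out at most one unit of research, after all equilibrium responses.

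This leads to an exact guarantee. A single non-exclusive RJV whose members bargain efficiently retains at least half of the competitive innovation probability, and no larger fraction can be guaranteed. An exclusive RJV, by contrast, can eliminate almost all innovation. If the firms' gains from innovation are proportional, as in any symmetric product market, the non-exclusive RJV causes no loss at all. If it also covers the industry and maximizes joint profits, it innovates at least as much as the better of competition and the exclusive RJV, and it is profitable. The restriction to one RJV matters: two competing RJVs can reduce innovation even among identical firms.

We then ask whether a cost-sharing rule can exclude losses in every industry. Among tariffs that depend on the number of participants in a project, exactly one does. Each participant pays what the project would cost it alone, and the savings come back as lump sums or as additional research. Under this rule, at least as many firms obtain the innovation as under competition, whichever project is correct. Whenever members would otherwise duplicate, the rule allows strictly more innovation and a strictly higher profit for each of them.

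R&D competition can have several equilibria with different innovation probabilities, so the benchmark needs care. Our general comparisons hold fixed the way in which firms resolve ties. The result for proportional gains uses equilibria in which stronger firms invest first, which are then the equilibria with the least innovation.

Section 2 reviews related work and Section 3 presents the model. Section 4 contains the main results, and Section 5 treats competing RJVs and research of last resort. Section 6 concludes. Proofs are in the Appendix.

## 2 Relation to the Literature

**Project choice and financial constraints:** The research technology is due to Letina (2016). The closest paper is BLS, who add costly borrowing and compare competition with an exclusive RJV in a symmetric duopoly, with extensions to three and four firms. They assume that all firms borrow under competition, which fixes the marginal cost of funds. Here this cost is endogenous and differs across firms, and the terms of cooperation are the object of study.

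**The theory of RJVs:** Katz (1986), d'Aspremont and Jacquemin (1988) and Kamien, Muller and Zang (1992) study cooperation with one-dimensional effort. That cost shares and restraints on independent research matter is an old insight; see Katz (1986), Grossman and Shapiro (1986) and Katz and Ordover (1990). Goyal, Moraga-González and Konovalov (2008) let firms combine joint and in-house research. Cassiman (2000) studies a regulator who does not observe spillovers. These papers do not combine project choice with financial constraints.

**Regulation without information:** Lerner and Tirole (2004) propose independent licensing as a screen for patent pools, and Rey and Tirole (2019) pursue such information-free rules further. We borrow this approach. The difference is that independent research must be financed, and the agreement affects the cost of doing so. Our tariff uses an outside party as budget breaker, as in Holmström (1982).

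**Entry and congestion games:** Selecting among equilibria by an order of entry follows Berry (1992). Milchtaich (1996) and Harks, Klimm and Peis (2018) establish pure equilibria in congestion games with player-specific payoffs. Cominetti, Dose and Scarsini (2023) show that loads in nonatomic singleton congestion games are monotone in demand. Proposition 1 is a result of a related kind for large players with endogenous spending.

## 3 Model

The set of firms is $N=\{1,\dots,n\}$. Exactly one project in $[0,1)$ is correct, and its location is uniformly distributed. Project $\theta$ costs $C(\theta)$, where $C$ is continuous, strictly increasing and non-negative. We write $G(p)=\int_0^pC(\theta)\,d\theta$ and assume that $G(p)\to\infty$ as $p\to1$. We ignore null sets of projects throughout.

If $\ell$ rivals have the innovation, firm $i$ earns $\pi_i(I,\ell)$ with it and $\pi_i(0,\ell)$ without it. Its gain from being one of $k$ innovators is
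$$\Delta_i(k)=\pi_i(I,k-1)-\pi_i(0,k-1).$$

**Assumption 1 (Profits).** *For every firm $i$:*

*(i) $\pi_i(I,\ell)$ and $\pi_i(0,\ell)$ are weakly decreasing in $\ell$.*

*(ii) $v_i:=\pi_i(I,n-1)-\pi_i(0,0)>0$.*

*(iii) $\Delta_i(k)$ is weakly decreasing in $k$.*

These conditions extend those of BLS, except that (ii) is strict. They imply $\Delta_i(k)>0$. They hold, for example, in a linear Cournot market with unequal marginal costs and a common cost reduction, provided all firms remain active.

**Definition 1 (Asymmetry).** *Let $d_i(k)=\Delta_i(k)/\Delta_i(1)$ and $\kappa=\max_{i,j,k}d_j(k)/d_i(k)$. Gains are **proportional** if $\kappa=1$.*

A net outlay of $x$ at the research stage costs firm $i$ the amount $F_i(x)$.

**Assumption 2 (Financing).** *Each $F_i:\mathbb R\to\mathbb R$ is convex, and $F_i(x)=x$ for $x\le0$.*

The leading case is $F_i(x)=x+\rho_i(x-B_i)^+$, with budget $B_i$ and interest rate $\rho_i$, where $x^+=\max\{x,0\}$. We write $\partial F_i(x)\subseteq[1,\infty)$ for the set of subgradients at $x$. An *industry* is any specification satisfying the assumptions so far.

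An *agreement* $(T,t)$ specifies a payment $t_i\in\mathbb R$ by each firm and, measurably in $\theta$, a set $T(\theta)$ of firms that receive the result of project $\theta$. Having observed it, all firms simultaneously choose measurable sets of projects in which to invest independently. Let $S(\theta)$ be the set of independent investors. The *holders* of $\theta$ are $A(\theta)=T(\theta)\cup S(\theta)$, and their number is $k(\theta)$. The holders of the correct project obtain the innovation. Firm $i$ maximizes its expected product market profit less $F_i(x_i)$, where
$$x_i=t_i+\int_{\{\theta:\,i\in S(\theta)\}}C(\theta)\,d\theta .$$
An infinite outlay yields payoff $-\infty$. We consider pure-strategy equilibria.

A project is *explored* if it has a holder. The *innovation probability* $P$ is the measure of explored projects. *R&D competition* is the case $T\equiv\emptyset$, $t=0$, which we mark with a superscript $c$.

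**Definition 2 (Non-exclusive RJV).** *A non-exclusive RJV with a set $M$ of $m\ge1$ members is an agreement with $T(\theta)\subseteq M$, $t_i\ge0$ for members, $t_i=0$ for outsiders, and $\sum_it_i=\int_{\{T\ne\emptyset\}}C$. An **outcome** is such an agreement together with an equilibrium. It is **efficient** if no other outcome with the same members gives every member a strictly higher payoff.*

Efficiency refers to the members alone. It covers, in particular, the maximization of their joint payoff, with side payments made out of product market profits.

## 4 Effects of Non-Exclusive RJVs

### 4.1 Equilibrium

**Lemma 1 (Investment strategies).** *Given an agreement, a strategy profile is an equilibrium if and only if there are multipliers $\lambda_i\in\partial F_i(x_i)$ such that, for almost every $\theta$, $S(\theta)\cap T(\theta)=\emptyset$ and*
$$\lambda_iC(\theta)\le\Delta_i(k(\theta))\ \text{ for } i\in S(\theta),\qquad \lambda_iC(\theta)\ge\Delta_i(k(\theta)+1)\ \text{ for } i\notin A(\theta).\tag{1}$$

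The multiplier is the firm's marginal cost of funds. We call $r_i=\Delta_i(1)/\lambda_i$ its *reach*. Every project that costs less than $\max_ir_i$ is explored, and no firm invests independently in a project that costs more. Under competition, the explored projects therefore form an interval $[0,P^c)$.

Condition (1) often leaves open which firms invest in a project. This affects their outlays, and hence their reach. A *priority rule* resolves such ties by assigning, measurably, a strict ranking of the firms to each project. Given multipliers, define the *tolerance* $h_i(\theta)$ as the number of $k\in\{1,\dots,n\}$ with $\Delta_i(k)>\lambda_iC(\theta)$, except that $h_i(\theta)=\infty$ if $i\in T(\theta)$. Line up the firms by decreasing tolerance, breaking ties by priority, and *admit* the firm in position $j$ if its tolerance is at least $j$.

**Definition 3.** *(i) An equilibrium **follows** a priority rule if, for some multipliers as in Lemma 1, the holders of each project are the admitted firms. Two equilibria, possibly under different agreements, **correspond** if they follow a common rule.*

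*(ii) Firm $i$ is **stronger** than firm $j$ if $\Delta_i(k)/\lambda_i>\Delta_j(k)/\lambda_j$ for all $k$. A competitive equilibrium is **ordered** if, for some multipliers as in Lemma 1, a firm invests in a project only when all stronger firms do.*

Ordered equilibria extend the pattern that BLS select by risk dominance, in which the firm with cheaper funds takes the contested projects. In their benchmark model, every equilibrium is ordered.

**Lemma 2 (Existence).** *Under any agreement, every priority rule is followed by some equilibrium, and every equilibrium follows some priority rule. R&D competition has an ordered equilibrium.*

Thus every competitive equilibrium has a corresponding equilibrium under any agreement, and conversely.

### 4.2 Profitability of RJVs

We call an outcome *lean* if the explored projects form an interval $[0,P)$ and the members together pay only once for each project that they hold:
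$$\sum_{i\in M}x_i=\int_{\{\theta:\,A(\theta)\cap M\ne\emptyset\}}C(\theta)\,d\theta .$$

**Lemma 3 (Efficient outcomes are lean).** *For any outcome that is not lean, there is a lean outcome with a strictly higher innovation probability and a strictly higher payoff for every member. An outcome that maximizes the members' joint payoff exists.*

The authority therefore need not police waste. Members who want to tie up their funds do better by spending them on new joint projects. Moreover, competition is itself an outcome, with an empty agreement. Hence any firms that duplicate each other can form a non-exclusive RJV that benefits all of them.

### 4.3 R&D Competition vs. R&D Cooperation

Our first result applies to any agreement, including those that describe several overlapping RJVs.

**Proposition 1 (Crowding out).** *For any agreement, any equilibrium and any corresponding competitive equilibrium,*
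$$\int_0^1C(\theta)\,\big(k^c(\theta)-k(\theta)\big)^+d\theta\ \le\ \sum_{i\in N}t_i^+ .\tag{2}$$
*The left side is zero if no firm's multiplier is higher than under competition.*

The left side counts every lost holder at the cost of the project, with no offset for gains on other projects. The bound does not depend on profits or on the number of firms. The last statement shows that financial constraints are the only source of harm, since without them all multipliers equal one.

We can now state our central result.

**Proposition 2 (Innovation guarantee).** *Consider an efficient outcome, or any other lean outcome, of a single non-exclusive RJV with $m$ members.*

*(i) $P\ge P^c/2$ for every corresponding competitive equilibrium. If $m=n$, this holds for every competitive equilibrium.*

*(ii) For every ordered competitive equilibrium,*
$$C(P)\ \ge\ \kappa^{-(n-m+1)}\,C(P^c).$$
*In particular, $P\ge P^c$ if gains are proportional.*

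*(iii) Both bounds are tight for $n=m=2$. For every $\kappa>1$, there is a sequence of duopolies with asymmetry $\kappa$ and a unique competitive equilibrium in which outcomes that maximize the joint payoff satisfy $P/P^c\to1/2$ and $C(P)/C(P^c)\to1/\kappa$.*

To see the logic, suppose that innovation falls. The firms that used to explore the abandoned projects are still free to do so. Their marginal cost of funds must have risen, so they spend at least as much as before. With proportional gains, however, these firms were already paying for a copy of every explored project, and a lean RJV offers nothing further that could absorb their money. Without proportionality, a firm that values being first may have left the cheap projects to a rival that cares more about keeping up. The RJV can make it pay for those projects. At worst, this diverts the cost of every project that is still explored, which explains the factor of one half.

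Part (ii) also shows that, for a given cost function, small asymmetries permit only small losses. Applied to a one-member RJV with an empty agreement, it shows that ordered equilibria have the lowest competitive innovation probability when $\kappa=1$.

### 4.4 Exclusive vs. Non-Exclusive RJVs

Consider a laboratory that values the innovation at $w$ and can draw on all firms' funds. It solves
$$\max_{p,\ x\ge0}\ \ wp-\sum_iF_i(x_i)\quad\text{subject to}\quad\sum_ix_i=G(p).\tag{3}$$
Since $G$ is strictly convex, the optimal probability $P^*(w)$ is unique. The exclusive industry-wide RJV of BLS, which shares every result, chooses $P^*(V)$ with $V=\sum_iv_i$. This offers no guarantee: $P^*(V)\to0$ as $V\to0$, however large the gains from innovating alone.

**Proposition 3 (Industry-wide RJV).** *Let $M=N$, and consider an outcome that maximizes the joint payoff. Then*
$$P\ \ge\ \max\big\{P^*(V),\ P^*(\min\nolimits_i\Delta_i(1))\big\}.$$
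*The joint payoff is at least as high as in any competitive equilibrium, and strictly higher if that equilibrium involves duplication. If gains are proportional, $P$ is also at least as high as in any ordered competitive equilibrium.*

In the benchmark duopoly of BLS, under our assumptions, banning exclusivity thus removes the conflict between profits and innovation. The RJV is always strictly profitable and never reduces innovation. It strictly increases innovation whenever $2B>G(P^c)$, because $(1+\rho)C(P^c)=\Delta_i(1)$ then implies $P^*(\Delta_i(1))>P^c$. The exclusive RJV also needs a sufficiently high interest rate, unless competition is soft.

### 4.5 Cost Sharing

Without proportional gains, the right to independent research leaves room for harm. We therefore turn to rules on how projects are paid for.

Suppose that $m\ge2$ members order projects from an outside laboratory. If $\ell$ members order project $\theta$, it is carried out once, and each of them receives the result and pays $\tau(\ell)C(\theta)$. A *tariff* is a vector $(\tau(1),\dots,\tau(m))$ with $1/\ell\le\tau(\ell)\le1$. The lower bound covers the cost. The upper bound ensures that no member gains by doing the research itself. Equal cost sharing is $\tau(\ell)=1/\ell$, and *stand-alone pricing* is $\tau\equiv1$.

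Before orders are placed, the laboratory announces how it will return its surplus. It commits to cash rebates $y_i\ge0$ and to a set of free projects with recipients $T(\theta)\subseteq M$. Members then order, and outsiders invest, simultaneously. An equilibrium is *self-financing* if the fees exactly cover the rebates and the laboratory's research. The laboratory absorbs any imbalance after a deviation.

**Definition 4.** *A tariff is **safe** if, in every industry and after every announcement, each self-financing equilibrium has an innovation probability at least as high as that of some competitive equilibrium.*

This is a weak requirement. Yet only one tariff meets it, and that tariff meets a much stronger one.

**Proposition 4 (The unique safe tariff).** *A tariff is safe if and only if it is stand-alone pricing. More precisely:*

*(i) If $\tau\equiv1$, every equilibrium satisfies $k(\theta)\ge k^c(\theta)$ for almost all $\theta$ and every corresponding competitive equilibrium.*

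*(ii) If $\tau\equiv1$ and members duplicate each other in a competitive equilibrium, some announcement has a self-financing equilibrium with a strictly higher innovation probability and a strictly higher payoff for every member.*

*(iii) For any other tariff, there is an industry with $n=m$ and a self-financing equilibrium with a strictly lower innovation probability and a strictly higher joint payoff than every competitive equilibrium.*

A discount makes it cheaper to join a rival's project, while a new project costs as much as before. A constrained firm may then move its funds from exploration to catching up, and the rival whose bill falls need not reinvest. Stand-alone pricing avoids the physical duplication without changing this relative price.

Suppose that consumer surplus is an increasing function of the number of innovators, as in the Cournot example. By part (i), consumers are then weakly better off whichever project is correct.

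## 5 Further Results

### 5.1 Multiple RJVs

One might expect rivalry between RJVs to be an additional safeguard. It can have the opposite effect.

**Proposition 5 (Competing RJVs).** *There is an industry with four identical firms in which two non-exclusive RJVs lead to an equilibrium with a lower innovation probability than every competitive equilibrium. Each RJV has two members, whose investments maximize their joint payoff given those of the other pair.*

A pair of firms will copy projects that neither would copy alone, and this uses up funds. Proposition 4(i), in contrast, extends to any number of laboratories, because together they still amount to an agreement with $t\le0$.

### 5.2 Research of Last Resort

The laboratory of Section 4.5 can finance new projects only from its savings. Proposition 1 shows how to go beyond this. Let $M=N$ and $\tau\equiv1$. Instead of receiving rebates or free projects, the firms pay arbitrary contributions $t_i\ge0$. The laboratory spends at least $\sum_it_i$ on the cheapest projects that nobody has ordered. If one of these succeeds, it licenses the innovation to all firms at the fees $v_i$. These are the fees that an informed laboratory would set in a take-it-or-leave-it offer requiring unanimous acceptance.

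**Corollary 1.** *In every equilibrium of this scheme, $P\ge P^c$ for every corresponding competitive equilibrium.*

## 6 Conclusion

In the project-choice model, an authority can protect innovation without estimating profits or financial constraints. For a single RJV whose members bargain efficiently, a ban on exclusivity limits the loss to one half. With proportional gains, it keeps innovation from falling below the competitive range. To obtain this assurance from a tariff in every industry, the savings from cooperation must be returned as lump sums and not as discounts.

The results rely on there being one correct project and on profits that depend only on the number of successful rivals. We have also assumed that cooperation does not spread to the product market. Correlated projects and collusion may call for further safeguards.

## A Proofs

We use three facts.

First, since $\lambda_i\ge1$, independent investment occurs only where $C\le\max_i\Delta_i(1)$. For a given agreement, outlays and their subgradients therefore lie in compact intervals, on which we apply Kakutani's theorem.

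Second, by convexity, if $\lambda\in\partial F_i(x)$, $\lambda'\in\partial F_i(x')$ and $\lambda>\lambda'$, then $x\ge x'$.

Third, we use the following form of Lyapunov's theorem (Dvoretzky, Wald and Wolfowitz, 1951). Take finitely many measurable weights $\omega_a(\theta)\ge0$ that sum to one on an interval, and finitely many integrable functions $f_b$. Then the interval has a measurable partition $(\Theta_a)$ with $\int_{\Theta_a}f_b=\int\omega_af_b$ for all $a$ and $b$.

### A.1 Proof of Lemma 1

Fix the rivals' strategies. Firm $i$'s gain $g(\theta)$ from investing in $\theta$ is zero if $i\in T(\theta)$. Otherwise it is $\Delta_i(\ell+1)$, where $\ell$ is the number of other holders.

For $\lambda\ge1$, let $s_\lambda$ be the indicator of $\{g>\lambda C\}$ and let $x(\lambda)$ be the resulting outlay. Since $g$ takes finitely many values and $C$ is strictly increasing, $\{g=\lambda C\}$ is null and $x(\lambda)$ is continuous. By Kakutani's theorem, some $\lambda$ satisfies $\lambda\in\partial F_i(x(\lambda))$.

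For any such $\lambda$, the subgradient inequality bounds the gain from switching from $s_\lambda$ to a strategy $s$ by
$$\int_0^1(s-s_\lambda)(g-\lambda C)\,d\theta .$$
This is strictly negative unless $s=s_\lambda$ almost everywhere. Hence a strategy is a best reply if and only if it equals $s_\lambda$ for such a $\lambda$, which is the stated condition. ∎

### A.2 Proof of Lemma 2

Outside a null set, the conditions on a project in Lemma 1 are equivalent to $S=A\setminus T$ and
$$h_i\ge|A|\ \text{ for } i\in A,\qquad h_i\le|A|\ \text{ for } i\notin A.\tag{4}$$
Tolerances fall along the queue while positions rise. The admitted firms therefore form an initial segment of the queue and satisfy (4). Conversely, a set $A$ satisfying (4) is the admitted set for any ranking that puts $A$ first. So every equilibrium follows a priority rule.

Now fix a priority rule. Let $D_i(\lambda)$ be the cost of the projects on which $i$ is admitted and not in $T$. It is continuous in $\lambda$ by dominated convergence. A fixed point of $\lambda\mapsto\prod_i\partial F_i(t_i+D_i(\lambda))$ yields an equilibrium that follows the rule.

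For the last claim, consider competition. Let $D^\sigma(\lambda)$ be the vector of outlays when the ranking $\sigma$ is used on all projects. Let $\Sigma(\lambda)$ be the set of rankings along which reach is weakly decreasing. The correspondence
$$(x,\lambda)\mapsto\operatorname{conv}\{D^\sigma(\lambda):\sigma\in\Sigma(\lambda)\}\times\prod_i\partial F_i(x_i)$$
has non-empty convex values and a closed graph, and hence a fixed point. There, $x=\sum_\sigma\omega_\sigma D^\sigma(\lambda)$ for some weights on $\Sigma(\lambda)$. By Lyapunov's theorem, we can assign rankings in $\Sigma(\lambda)$ to projects so that the outlays are exactly $x$. This gives an equilibrium. A stronger firm has weakly higher tolerance and strictly higher reach, so it is ahead in every queue. The equilibrium is therefore ordered. ∎

### A.3 Proof of Lemma 3

Take an outcome that is not lean. Let $[0,\bar\theta)$ be the projects that cost less than $\max_ir_i$. They are all explored, and above $\bar\theta$ only the RJV invests. Construct a new outcome in three steps.

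1. Below $\bar\theta$, let the RJV take over the members' research by setting $T=A\cap M$. Outsiders invest as before.
2. Above $\bar\theta$, for each non-empty set of recipients, replace the projects assigned to that set by an interval of the same measure. Place these intervals consecutively, starting at $\bar\theta$.
3. Because the outcome was not lean, the first two steps strictly reduce the members' total cost. Spend the savings on the next cheapest projects, with $T=M$. Set each member's payment equal to its old outlay.

All outlays are unchanged and (1) holds with the old multipliers, so this is a lean outcome. The first two steps preserve the distribution of the set of innovators. The third adds projects of positive measure, on which member $i$ gains $\pi_i(I,m-1)-\pi_i(0,0)\ge v_i>0$. This proves the first claim.

For the second, take a sequence of outcomes whose joint payoffs approach the supremum. We may assume that they are lean and, by step 1, that members do not invest independently. Since $F_i(x)\ge x$, outlays are bounded. Thus all explored projects lie in some $[0,\bar p]$ with $\bar p<1$.

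Along a subsequence, $(x,\lambda)$ converges, and the limit satisfies $\lambda_i\in\partial F_i(x_i)$. Along a further subsequence, the indicator of $\{\theta:A(\theta)=A\}$ converges weak\* in $L^\infty[0,\bar p]$ to a weight $\omega_A$, for each $A\subseteq N$. Let $X_A$ be the set of projects on which $T=A\cap M$ and $S=A\setminus M$ violate (1) at the limiting multipliers. Violations are strict inequalities, so $\omega_A=0$ almost everywhere on $X_A$.

Apply Lyapunov's theorem to these weights and to the functions $1$, $C$ and the indicators of the sets $X_A$. The resulting assignment of holders satisfies (1) and has the limiting costs and expected profits. With $t_i=x_i$ for members, it is an outcome that attains the supremum. ∎

### A.4 Proof of Proposition 1

Use the multipliers with which the two equilibria follow their common rule, and let $H=\{i:\lambda_i>\lambda_i^c\}$. On any project, $h_j\ge h_j^c$ for $j\notin H$, and $h_i\le h_i^c$ for $i\in H\setminus T$. We claim that, on almost every project,
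$$|S\cap H|\ \le\ |A^c\cap H|-(k^c-k)^+.\tag{5}$$
This is immediate if $k\ge k^c$ and $S\cap H\subseteq A^c$. In the two remaining cases, we show that $k\le k^c$ and $A^c\setminus H\subseteq A$.

Suppose first that $k<k^c$. Each $j\in A^c\setminus H$ has $h_j\ge h_j^c\ge k^c>k$, so $j\in A$ by (4).

Suppose next that some $i\in S\cap H$ is not in $A^c$. Then (4) gives $k\le h_i\le h_i^c\le k^c$. Each $j\in A^c\setminus H$ is ahead of $i$ in the competitive queue. Under the agreement, $j$'s tolerance is weakly higher, $i$'s is weakly lower, and priorities are the same. So $j$ is still ahead of $i$ and is admitted.

In both cases,
$$|S\cap H|\le k-|A^c\setminus H|=|A^c\cap H|-(k^c-k),$$
which proves (5). Multiplying (5) by $C$ and integrating gives
$$\int_0^1C\,(k^c-k)^+d\theta\ \le\ \sum_{i\in H}\big(x_i^c-x_i+t_i\big)\ \le\ \sum_{i\in H}t_i ,$$
because $x_i\ge x_i^c$ for $i\in H$. This implies (2). If $H$ is empty, the bound is zero. ∎

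### A.5 Proof of Proposition 2

Projects just above $P$ are unexplored, so $0<r_i\le C(P)$ for all $i$. A firm with a higher competitive reach has $\lambda_i>\lambda_i^c$. Hence
$$r_i^c>C(P)\quad\Longrightarrow\quad x_i\ge x_i^c.\tag{6}$$

*Proof of (i).* We may assume $P<P^c$. Every project in $(P,P^c)$ loses a holder, and all joint projects lie in $[0,P)$. For a corresponding equilibrium, Proposition 1 gives
$$G(P^c)-G(P)\le\sum_it_i\le G(P).$$
If $m=n$, take any competitive equilibrium. The projects in $(P,P^c)$ are paid for by firms with $r_i^c>C(P)$. By (6) and leanness, these firms spend at most $\sum_ix_i=G(P)$ under competition. So again $G(P^c)\le2G(P)$.

By convexity, $G(P^c/2)\le G(P^c)/2\le G(P)$, which proves the claim.

*Proof of (ii).* Suppose that an ordered equilibrium has $C(P^c)>\kappa^{n-m+1}C(P)$. Then $P^c>P$ and $\max_ir_i^c=C(P^c)$. We construct a group of firms that contradicts (6).

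*Step 1: The group.* Call a firm a *representative* if it is an outsider or a fixed member with the highest competitive reach in $M$. There are $n-m+1$ representatives. The $n-m+1$ intervals
$$\big(\kappa^aC(P),\ \kappa^{a+1}C(P)\big],\qquad a=0,\dots,n-m,$$
are disjoint (and empty if $\kappa=1$), and one representative has competitive reach above all of them. So one of these intervals, say $(z,\kappa z]$, contains no representative's competitive reach.

Let $R=\{i:r_i^c>z\}$, and let $Q\ne\emptyset$ be the set of representatives in $R$. For $i\in Q$ and all $j$ and $k$,
$$\Delta_i(k)/\lambda_i^c=r_i^c\,d_i(k)>\kappa z\,d_i(k)\ge z\,d_j(k).\tag{7}$$
In particular, under competition every firm in $Q$ is stronger than every firm outside $R$.

*Step 2: Its spending under the RJV.* Let $\nu(\theta)$ be the number of outsiders in $R$ that invest in $\theta$, plus one if $R\cap M\ne\emptyset$ and some member holds $\theta$. If $R$ contains a member, it contains the members' representative. Thus $\nu\le|Q|$, and clearly $\nu\le k$. Since outlays are non-negative and the outcome is lean,
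$$\sum_{i\in R}x_i\le\int_0^P\nu(\theta)C(\theta)\,d\theta.\tag{8}$$

*Step 3: Its spending under competition.* We show that $|A^c(\theta)\cap R|\ge\nu(\theta)$ for $\theta<P$. Let $\nu=\nu(\theta)\ge1$. We first note that $C(\theta)\le z\,d_j(\nu)$ for some $j$. If $\nu=1$, this follows from $C(\theta)<C(P)\le z$. If $\nu\ge2$, some outsider $j$ invests under the RJV, and (1) gives $C(\theta)\le r_j\,d_j(k(\theta))\le z\,d_j(\nu)$. By (7),
$$\lambda_i^cC(\theta)<\Delta_i(\nu)\quad\text{for all } i\in Q.$$
If $Q\subseteq A^c$, the claim follows from $\nu\le|Q|$. Otherwise some $i\in Q$ does not invest under competition. The last display and (1) then imply $k^c\ge\nu$. Since the equilibrium is ordered and $i$ is stronger than every firm outside $R$, we also have $A^c\subseteq R$. The claim follows again.

Finally, each project in $(P,P^c)$ has a competitive investor in $R$: it has some investor, and if a firm outside $R$ invests, so does all of $Q$. Using (8),
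$$\sum_{i\in R}x_i^c\ \ge\ \int_0^P\nu C\,d\theta+G(P^c)-G(P)\ >\ \sum_{i\in R}x_i .$$
Since $z\ge C(P)$, this contradicts (6).

*Proof of (iii).* Fix $\kappa>1$. Take $\varepsilon\in(0,1/6)$ with $1+\varepsilon<\kappa<\Lambda:=\varepsilon^{-2}$. Let $C(\theta)=1+\varepsilon\theta$ on $[0,2/3]$, let $C$ rise linearly to $\kappa$ at $2/3+\varepsilon$, and continue it in any admissible way. Set $\pi_i(0,\cdot)=0$ and
$$\Delta_1(1)=\kappa,\qquad\Delta_1(2)=1,\qquad\Delta_2(1)=\Delta_2(2)=\Lambda\,C(1/3).$$
The asymmetry is $\kappa$. Both firms borrow at the rate $\Lambda-1$. The budgets are $B_1=G(2/3+\varepsilon)-G(1/3)$ and $B_2=0$.

Under competition, firm 2 invests in $[0,1/3)$ whatever firm 1 does. The best reply of firm 1 is $[1/3,2/3+\varepsilon)$, which exactly exhausts its budget. So the equilibrium is unique, with $P^c=2/3+\varepsilon$ and $C(P^c)=\kappa$.

Industry profit from the innovation is at most $V=\Lambda C(1/3)+1$. Also, $F_1(x_1)+F_2(x_2)\ge F_1(x_1+x_2)$ for non-negative outlays. An outcome with innovation probability $p$ thus has a joint payoff of at most $Vp-F_1(G(p))$. Since $V>\kappa$ and $V=\Lambda C(1/3+\varepsilon)$, this bound is uniquely maximized at
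$$P=\max\{1/3+\varepsilon,\ G^{-1}(B_1)\}.$$
It is attained if the RJV shares all projects in $[0,P)$, firm 1 pays for them, and nobody invests independently. This is an equilibrium with $\lambda_1=\lambda_2=\Lambda$, because the reaches $\kappa/\Lambda$ and $C(1/3)$ are below $C(P)$.

As $\varepsilon\to0$, we have $G^{-1}(B_1)\le B_1\to1/3$. Hence $P\to1/3$, $C(P)\to1$ and $P^c\to2/3$. ∎

### A.6 Proof of Proposition 3

By Lemma 3 the outcome is lean, so $\sum_ix_i=G(P)$. Suppose that $P<p^*=P^*(w)$ for some $w$, and let $(p^*,x^*)$ solve (3). Then $x_i<x_i^*$ for some $i$. In (3), it cannot be profitable to drop marginal projects and reduce $x_i^*$. Therefore all subgradients of $F_i$ on $[x_i,x_i^*)$ are at most $w/C(p^*)$.

If $w=\min_j\Delta_j(1)$, this gives $r_i\ge C(p^*)>C(P)$, which contradicts (1) just above $P$.

If $w=V$, let the RJV take over all independent research, keeping holders and outlays fixed. Then add the projects $[P,P+\delta)$, shared by all and paid for by firm $i$. Its multiplier weakly rises, so (1) still holds with no independent investment. For small $\delta>0$, the joint payoff rises by at least
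$$V\delta-\frac{V}{C(p^*)}\int_P^{P+\delta}C(\theta)\,d\theta>0,$$
which contradicts optimality.

The claim on payoffs follows from Lemma 3, because competition is an outcome and is not lean if it involves duplication. The last claim is Proposition 2(ii). ∎

### A.7 Proof of Proposition 4

*Proof of (i).* With $\tau\equiv1$, the firms play the game induced by the agreement $(T,-y)$. The right side of (2) is zero, so $k\ge k^c$ almost everywhere. A corresponding competitive equilibrium exists by Lemma 2, so the tariff is safe.

*Proof of (ii).* Let the members order the projects in which they invested under competition. Their duplication leaves the laboratory a surplus $Y>0$. Let it announce no rebates and $T=M$ on $[P^c,P)$, where $G(P)=G(P^c)+Y$. The old choices and multipliers still satisfy (1), and the equilibrium is self-financing. Member $i$ gains at least $(P-P^c)v_i>0$.

*Proof of (iii).* Let $\ell\ge2$ be the smallest number with $\tau(\ell)<1$, and write $s=\tau(\ell)$. Then $\tau(2)\ge s$ and $\ell s\ge1$. Choose $\mu>1$ and $a\in(1,2)$ with $K:=\mu sa<1$. Put $b=2/s$ and $E=2\mu b$.

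*The industry.* Let $C(0)=1$, and let $Z_1,\dots,Z_5$ be the sets of projects with costs in
$$(1,a),\qquad(a,2),\qquad(2,b),\qquad(b,2b),\qquad(2b,E).$$
Let $C$ be linear on each $Z_j$. Denote the measure of $Z_j$ by $p_j$ and its total cost by $w_j$. Since $p_j<w_j$, any positive $w_j$ with sum below one can be realized. Choose them so that
$$(1-s)w_1=w_3+w_5,\qquad Ew_3<\frac{\mu(\mu-1)}{\mu+1}\,w_5.\tag{9}$$
Set $\pi_i(0,\cdot)=0$ for all firms. There are three types.

- Firm 1 has $F_1(x)=x$, $\Delta_1(1)=b$ and $\Delta_1(k)=2$ for $k\ge2$.
- Firms $2,\dots,\ell$ are *pioneers*. Each has $\Delta_i(1)=E$, $\Delta_i(k)=K$ for $k\ge2$, interest rate $\mu-1$ and budget $B=(w_3+w_4+w_5)/(\ell-1)$.
- Any other firm has $F_i(x)=x$ and $\Delta_i\equiv1/(2m)$. It never invests or orders, since every price is at least $1/m$.

*Competition.* Firm 1 invests in all of $Z_1\cup Z_2$. Since $K<1$, a pioneer invests only where it is alone. If part of $Z_3\cup Z_4\cup Z_5$ were unexplored, some pioneer would spend less than $B$. Its reach would then be $E$, a contradiction. Hence $P^c=p_1+\dots+p_5$ in every equilibrium. The pioneers' total payoff is at most
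$$E(p_3+p_4+p_5)-(\ell-1)B.\tag{10}$$

*The tariff.* Let firms $1,\dots,\ell$ all order $Z_1$. Let firm 1 alone order $Z_2\cup Z_3$, and let the pioneers divide $Z_4$ into parts of equal cost. Nothing else is ordered. The laboratory rebates its surplus $(\ell s-1)w_1$ in equal parts to the pioneers. By (9), their total outlay is
$$(\ell-1)sw_1+w_4-(\ell s-1)w_1=(\ell-1)B.$$
So $\mu$ is a subgradient for each pioneer. As in Lemma 1, it suffices to check choices project by project.

A pioneer wants to share a project at the rate $s$ exactly when $\mu sC\le K$, that is, when $C\le a$. It wants a project alone exactly when $C\le2b$. Firm 1 wants a project, either alone or shared at the rate $s$, exactly when $C\le b$. Joining a single firm costs the rate $\tau(2)\ge s$. Hence the profile is a self-financing equilibrium. Its innovation probability is $P^c-p_5$.

*Payoffs.* The pioneers' total payoff exceeds (10) by $(\ell-1)Kp_1-E(p_3+p_5)$. Using $p_1>w_1/a$ and $(\ell-1)s\ge1-s$,
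$$(\ell-1)Kp_1>\mu(1-s)w_1>\mu w_5 .$$
Linearity gives $Ep_5=2\mu w_5/(1+\mu)$, so (9) implies $E(p_3+p_5)<\mu w_5$. Thus the pioneers gain a positive amount relative to every competitive equilibrium.

Finally, multiply the pioneers' profits and their costs of positive outlays by a large constant. This preserves the assumptions, the competitive equilibria and the equilibrium just constructed. The pioneers' gain then exceeds any loss of firm 1, which is at most $b$. ∎

### A.8 Proof of Proposition 5

Let $C(\theta)=4\theta$ on $[0,3/4]$, so that $G(p)=2p^2$ there. Every firm has $\pi_i(0,\cdot)=0$, gains $(\Delta_i(1),\dots,\Delta_i(4))=(3,1,1,1)$, budget $1/6$ and interest rate $1$.

Under competition, let all firms invest in $[0,1/6)$ and divide $[1/6,1/2)$ into parts of equal cost. Total spending is $G(1/2)+3G(1/6)=2/3$, so each firm spends its budget. Condition (1) holds with $\lambda_i=3/2$. This equilibrium is ordered. By Proposition 2(ii) with $m=1$, every competitive equilibrium has $P^c\ge1/2$.

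Now let $P=\sqrt{3/13}<1/2$. Each of the RJVs $\{1,2\}$ and $\{3,4\}$ carries out $[0,2P/3)$, sharing the results and splitting the cost equally. The four firms divide $[2P/3,P)$ into parts of equal cost, in which they invest independently. Total spending is $G(P)+G(2P/3)=2/3$, so each firm again spends its budget. Take $\lambda_i=3/(4P)\in[1,2]$. Then $\lambda_iC(\theta)=3\theta/P$, and (1) holds.

On a project held by a firm in the other pair, a pair gains at most $2$, by sharing one copy. This is worthwhile exactly when $\theta\le2P/3$. On any other project it gains at most $3$, with one holder. This is worthwhile exactly when $\theta\le P$. By the subgradient argument of Lemma 1, each pair's investments maximize its joint payoff. ∎

### A.9 Proof of Corollary 1

If the correct project was not ordered, firm $i$ earns $\pi_i(0,0)$ net of fees, whether or not the laboratory explores it. The firms therefore play the game induced by the agreement $(\emptyset,t)$. The projects they order form an interval $[0,P_0)$. By Proposition 1 and the laboratory's spending rule,
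$$G(P^c)-G(P_0)\le\sum_it_i\le G(P)-G(P_0).$$
Hence $P\ge P^c$. ∎
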